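\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\myparatight}[1]{\smallskip\noindent{\bf {#1}:}~}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{One Random Test Point: A Short Proof of\\ the Byzantine Robustness of AFLGuard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous federated learning (FL), a server applies each client's update as soon as it arrives, and some of these updates may be poisoned. AFLGuard, due to Fang, Liu, Gong, and Bentley, screens them against a gradient computed on a small trusted dataset. Its security theorem says that accepted updates drive the model geometrically into a neighborhood of the optimum, however many clients are malicious. The known proof splits the parameter space into many scales, builds a net at each scale and another on the unit sphere, and takes union bounds over all of them. In this work, we replace that construction by \emph{one random test point}. The probabilistic part of the proof becomes two comparisons of volumes of balls, combined with Fubini's theorem. The proof quotes no covering estimate or concentration theorem, and it keeps every constant of the original bound. We also record the side conditions that the original proof uses but its theorem statement omits.
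\end{abstract}

\section{Introduction}

\myparatight{Background and Motivation}
Federated learning~\cite{mcmahan} trains a shared model from updates that clients compute on their own data. An asynchronous server handles these updates one at a time, so it cannot expose a poisoned update by comparing it with the others of the same round. AFLGuard~\cite{aflguard} compares it with the server's own gradient on a \emph{trusted dataset} instead. Fang et al.~\cite[Theorem~1]{aflguard} bound the distance from the resulting model to the optimum $\bt^*$ by a geometrically decaying term plus a statistical error.

Nearly all the difficulty of that theorem lies in one estimate. The trusted dataset is reused in every iteration, and the attacker influences where its gradient is evaluated. The server's gradient must therefore be accurate at \emph{all} models $\bt$ at once, with an error that shrinks as $\bt$ approaches $\bt^*$. Fang et al.\ obtain this from the multiscale covering argument of Chen, Su, and Xu~\cite{csx}.

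\myparatight{Our Work}
We prove the same estimate by inspecting a single model, drawn at random independently of the data. If the estimate fails anywhere, then by Lipschitz continuity the error is large on a whole ball. The random point lands in that ball with some probability $p$, which a ratio of volumes bounds from below. But at a point independent of the data, a large error has probability much smaller than $p$. Hence the estimate rarely fails anywhere.

This paper contributes the following:
\begin{itemize}
\item We give a short, self-contained proof of the AFLGuard theorem, with the original constants, confidence level, and range of learning rates. It needs no nets, no decomposition into scales, and no separate case for models near $\bt^*$.
\item We list the side conditions on which the original proof depends, and show by examples that the theorem is false if they are simply left out.
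\end{itemize}

\section{Preliminaries and Related Work}

\subsection{Background on Federated Learning}

\myparatight{Notations}
Norms are Euclidean, logarithms are natural, and $B(\bm{z},r)$ is the closed ball in $\R^d$ with center $\bm{z}$ and radius $r$.

\myparatight{Setup of FL}
A model $\bt\in\Theta\subseteq\R^d$ has loss $f(\bt,x)$ on an example $x$. Let $X$ be one example drawn from the data distribution $\mathcal{D}$. The expected loss $F(\bt)=\E f(\bt,X)$ has gradient $\nabla F(\bt)=\E\nabla f(\bt,X)$ and minimizer $\bt^*\in\Theta$. The trusted dataset $X_s$ has $N=|X_s|$ examples, and the server's gradient is
\[
\bg_s(\bt)=\frac1N\sum_{x\in X_s}\nabla f(\bt,x).
\]

\myparatight{AFLGuard}
Fix a learning rate $\eta>0$, a threshold $\lambda>0$, and an initial model $\bt^0\in\Theta$. In iteration $t$ some client delivers a vector $\bg$. The server \emph{accepts} it if
\begin{equation}\label{eq:accept}
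\|\bg-\bg_s(\bt^{t-\tau_s})\|\le\lambda\|\bg_s(\bt^{t-\tau_s})\|,
\end{equation}
where $\tau_s$ is the server delay. It sets $\bt^{t+1}=\bt^t-\eta\bg$ on acceptance and $\bt^{t+1}=\bt^t$ otherwise. We write $k(t)$ for the number of acceptances in iterations $0,\dots,t-1$.

\subsection{Uniform Concentration of Gradients}

\myparatight{Covering Arguments}
The closest earlier work is that of Chen, Su, and Xu~\cite{csx}, to whom the uniform gradient estimate (Lemma~\ref{lem:uniform} below) is due. The analyses of FLTrust~\cite{fltrust} and AFLGuard~\cite{aflguard} follow their proof, and we know of no simpler published proof under these hypotheses. Related estimates use heavier tools. Su and Xu~\cite{suxu} develop a matrix concentration inequality for a different aggregation rule. Xu and Zeevi~\cite{xuzeevi} use generic chaining, and they assume sub-exponential gradient differences between every pair of models, whereas here one of the two models is always $\bt^*$.

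\myparatight{Averaging Arguments}
Bounding a supremum by an average is an old idea, and we borrow it. Salem and Zygmund~\cite{sz} bound a random trigonometric polynomial by noting that it stays near its maximum on an interval and then integrating; see also Kahane~\cite{kahane}. Spokoiny~\cite{spokoiny} controls a penalized supremum by a weighted integral over the parameter space together with a local entropy bound. For the norm of a random vector, averaging the moment generating function over directions is used in~\cite{hkz,at,lpc}, and in variational form in~\cite{zhivotovskiy}. Our Proposition~\ref{prop:norm} is an elementary instance of that method.

\myparatight{Differences between Our Proof and the Covering Proof}
The proof in~\cite{csx,aflguard} introduces a family of nested balls around $\bt^*$, each with a net of its own mesh. It applies a tail bound for every ball, every net point, and every direction in a further net, and then treats the innermost ball separately. The scales matter: with one net of fixed mesh, the logarithm of the radius of $\Theta$ would enter the bound multiplied by $d$. What we add is that a test point with a uniformly random \emph{radius} serves all scales at once and recovers the same constants. The short deterministic recursion that finishes the proof is that of~\cite{aflguard}, and the contraction of a gradient step is classical~\cite{polyak}. We prove both in full.

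\section{Problem Formulation}

\myparatight{Threat Model}
Any number of clients may be malicious. They may know everything, including $X_s$, and may choose their messages and delays adaptively. We use no property of a client's message other than~\eqref{eq:accept}, so honest clients may use any mini-batch rule.

\myparatight{Proof Goals}
We seek one event of probability at least $1-\beta$, determined by $X_s$ alone, on which the bound of~\cite{aflguard} holds for all iterations and all attacks.

\myparatight{Server's Capability and Knowledge}
The server is honest. It draws $X_s$ once and evaluates $\bg_s$ exactly. The test point below belongs to the analysis only, and the algorithm is unchanged.

\section{The Random Test Point}

\myparatight{Intuitions}
At distance $a$ from $\bt^*$, the permitted gradient error grows linearly in $a$. A violation there therefore remains visible on a ball whose radius $\delta$ is at least a fixed fraction of $a$. The permitted error also has a constant term, so $\delta$ is at least a fixed constant as well. We need a distribution that gives all such balls enough mass, although $a$ is unknown.

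\myparatight{Sampling Rule}
Suppose $\Theta\subseteq B(\bt^*,D)$. Draw $r$ uniformly from $(0,3D)$, and then draw $Z$ uniformly from $B(\bt^*,r)$. The radius is of the right order, $2a\le r\le3a$, with probability $a/(3D)$. Given this, $Z$ hits the ball with probability at least $(\delta/(3a))^d$. The product is
\[
\frac{\delta}{9D}\Big(\frac{\delta}{3a}\Big)^{d-1},
\]
and the two lower bounds on $\delta$ control its two factors, whatever $a$ is.

\section{Theoretical Security Analysis}

We begin with the five assumptions of~\cite{aflguard}. Fix $\beta\in(0,1)$ and put $h(\bt,x)=\nabla f(\bt,x)-\nabla f(\bt^*,x)$. All the parameters in the assumptions are positive.

\begin{assumption}\label{a1}
$F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a2}
For every unit vector $\bm v$ and every $|\varphi|\le1/\rho_1$,
\[
\E\exp\big(\varphi\langle\nabla f(\bt^*,X),\bm v\rangle\big)\le e^{\alpha_1^2\varphi^2/2}.
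\]
\end{assumption}

\begin{assumption}\label{a3}
For every $\bt\in\Theta\setminus\{\bt^*\}$, every unit vector $\bm v$, and every $|\varphi|\le1/\rho_2$,
\[
\E\exp\Big(\varphi\,\frac{\langle h(\bt,X)-\E h(\bt,X),\bm v\rangle}{\|\bt-\bt^*\|}\Big)\le e^{\alpha_2^2\varphi^2/2}.
\]
\end{assumption}

\begin{assumption}\label{a4}
With probability at least $1-\beta/3$, the map $\bg_s$ is $H$-Lipschitz on $\Theta$.
\end{assumption}

\begin{assumption}\label{a5}
The examples in $X_s$ are independent draws from $\mathcal D$, and $\tau_s=0$.
\end{assumption}

The constants are also those of~\cite{aflguard}. With $R=\max\{L,H\}$ and $\epsilon>0$, they are
\begin{gather*}
K_1=d\log6+\log\frac3\beta,\qquad
K_2=d\log\frac{18R}{\alpha_2},\qquad
K_3=\frac d2\log\frac Nd+\log\frac{6\alpha_2^2\epsilon\sqrt N}{\rho_2\alpha_1\beta},\\
\Gamma=\alpha_1\sqrt{2K_1/N},\qquad \Lambda=\alpha_2\sqrt{2(K_2+K_3)/N},\\
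q=1-\Big(\sqrt{1-\tfrac{2\eta\mu L}{\mu+L}}+\eta L\lambda+8\eta\Lambda(\lambda+1)\Big).
\end{gather*}
The original proof further relies on the following conditions.
\begin{itemize}
\item[(C1)] $\Theta\subseteq B(\bt^*,\epsilon\sqrt d)$, $\ \Gamma\le\alpha_1^2/\rho_1$, and $\Lambda\le\alpha_2^2/\rho_2$.
\item[(C2)] $K_2+K_3\ge d/2$.
\item[(C3)] $q>0$.
\item[(C4)] The iterates lie in $\Theta$, and $\nabla F(\bt^*)=0$. Assumption~\ref{a1} is understood on a convex set with nonempty interior that contains $\Theta$ (typically $\Theta$ itself or $\R^d$).
\end{itemize}

\begin{remark}
These conditions exclude no case covered by the argument in~\cite[Appendix~A.2]{aflguard}. Condition (C1) is the stated hypothesis of Lemma~3 there. The union bound in that lemma charges $6^de^{-K_2-K_3}$ per net point against a budget of at most $\beta/3$, so it needs $K_2+K_3\ge K_1$, which is stronger than (C2). Condition (C3) is needed to sum the geometric series. As for (C4), that argument applies its Lemma~3 at every iterate, invokes $\nabla F(\bt^*)=0$, and quotes an inequality for smooth strongly convex functions on $\R^d$~\cite{bubeck}. Finally, it treats every step as an accepted one, so its exponent $t$ is our $k(t)$. Appendix~\ref{app:examples} shows that neither this reading of $t$ nor any of the four inequalities in (C1)--(C3) can simply be dropped.
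\end{remark}

\begin{thm}[Fang, Liu, Gong, and Bentley~\cite{aflguard}]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a5} and (C1)--(C4) hold, and let $\eta\le2/(\mu+L)$. With probability at least $1-\beta$, for any number and any behavior of malicious clients and for all $t\ge0$,
\begin{equation}\label{eq:main}
\|\bt^t-\bt^*\|\le(1-q)^{k(t)}\|\bt^0-\bt^*\|+4\eta\Gamma(\lambda+1)/q .
\end{equation}
\end{thm}

\begin{proof}
The whole proof is in Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}
The proof also gives the theorem with $q$ replaced throughout by $\eta(\mu-\lambda L-8\Lambda(\lambda+1))$, which is at least $q$. Either quantity is positive only if $\lambda<\mu/L\le1$. So neither version covers the thresholds $1.5$ and $1.8$ used in the experiments of~\cite{aflguard}.
\end{remark}

\section{Conclusion and Future Work}

We have proved the security theorem of AFLGuard, with its original constants, by testing the server's gradient at one random model. Lemma~\ref{lem:uniform} does not involve the acceptance rule, so its proof can also replace the corresponding covering argument in~\cite{csx,fltrust}. Like the original theorem, our result leaves open the cases of a delayed server gradient and of trusted data from a shifted distribution.

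\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Translate so that $\bt^*=0$, and let $\bxi=\bg_s-\nabla F$ be the error of the server's gradient. We work on the event of Lemma~\ref{lem:uniform} below. If $\bg$ is accepted at the model $\bt$, then~\eqref{eq:accept} and $\|\nabla F(\bt)\|\le L\|\bt\|$ give
\[
\|\bg-\nabla F(\bt)\|\le\lambda\|\bg_s(\bt)\|+\|\bxi(\bt)\|\le\lambda L\|\bt\|+(\lambda+1)\|\bxi(\bt)\|.
\]
Hence, by Lemmas~\ref{lem:contract} and~\ref{lem:uniform},
\begin{align*}
\|\bt-\eta\bg\|
&\le\|\bt-\eta\nabla F(\bt)\|+\eta\lambda L\|\bt\|+\eta(\lambda+1)\big(8\Lambda\|\bt\|+4\Gamma\big)\\
&\le(1-q)\|\bt\|+4\eta\Gamma(\lambda+1).
\end{align*}
A rejected update leaves the model unchanged. Iterating over the $k(t)$ accepted updates and using $\sum_{j\ge0}(1-q)^j=1/q$ yields~\eqref{eq:main}. It remains to prove the two lemmas.

\begin{lem}\label{lem:contract}
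For every $\bt\in\Theta$,
\[
\|\bt-\eta\nabla F(\bt)\|\le(1-\eta\mu)\|\bt\|\le\sqrt{1-\tfrac{2\eta\mu L}{\mu+L}}\;\|\bt\|.
\]
\end{lem}

\begin{proof}
If $F$ is twice continuously differentiable, the map $\bt\mapsto\bt-\eta\nabla F(\bt)$ has a symmetric Jacobian with eigenvalues in $[1-\eta L,\,1-\eta\mu]$. Since $\eta L-1\le1-\eta\mu$, the map is $(1-\eta\mu)$-Lipschitz. For general $F$, apply this to its mollifications, which inherit Assumption~\ref{a1} near any given segment in the interior of the domain, and pass to the limit. Boundary points follow by continuity. The map fixes $0$, which gives the first inequality. For the second, expand $(1-\eta\mu)^2$ and use $\eta^2\mu^2\le2\eta\mu^2/(\mu+L)$.
\end{proof}

\begin{lem}\label{lem:uniform}
With probability at least $1-\beta$, we have $\|\bxi(\bt)\|\le8\Lambda\|\bt\|+4\Gamma$ for all $\bt\in\Theta$.
\end{lem}

\begin{proof}
Put $\Delta(\bt)=\bxi(\bt)-\bxi(0)$, $K=K_2+K_3$, and $D=\epsilon\sqrt d$. The vectors $\bxi(0)$ and $\Delta(\bt)/\|\bt\|$ (for $\bt\ne0$) are means of $N$ independent copies of the vectors in Assumptions~\ref{a2} and~\ref{a3}. By (C1) and Proposition~\ref{prop:norm} below, $\PP\{\|\bxi(0)\|>2\Gamma\}\le2^de^{-K_1}\le\beta/3$, and
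\begin{equation}\label{eq:point}
\PP\{\|\Delta(\bt)\|>2\Lambda\|\bt\|\}\le2^de^{-K}\qquad\text{for each fixed }\bt\in\Theta .
\end{equation}
Let $E$ be the event of Assumption~\ref{a4}. On $E$, the map $\Delta$ is $2R$-Lipschitz on $\Theta$. For $S\subseteq\Theta$, define
\[
A_S=E\cap\big\{\|\Delta(\bt)\|>8\Lambda\|\bt\|+2\Gamma\text{ for some }\bt\in S\big\}.
\]
It suffices to show $\PP(A_\Theta)\le\beta/3$. By continuity, $A_\Theta$ is the increasing union of the events $A_S$ as $S$ runs over the initial segments of a dense sequence in $\Theta$. So it suffices to show $\PP(A_S)\le\beta/3$ for an arbitrary finite nonempty $S$.

\smallskip\noindent\emph{The test.}
Independently of $X_s$, draw $r$ uniformly from $(0,3D)$ and then $Z$ uniformly from $B(0,r)$. Let $\hat\bt$ be the point of $S$ nearest to $Z$, with ties broken in a fixed order, and let
\[
T=\{\|\Delta(\hat\bt)\|>2\Lambda\|\hat\bt\|\}.
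\]
Since $\hat\bt$ is independent of $X_s$, \eqref{eq:point} gives $\PP(T)\le2^de^{-K}$.

\smallskip\noindent\emph{The test detects a violation.}
Fix a dataset in $A_S$ and a violating point $\bt\in S$. Put $a=\|\bt\|$ and $\delta=(\Lambda a+\Gamma/2)/R$. Since $\Delta(0)=0$,
\[
2Ra\ge\|\Delta(\bt)\|>8\Lambda a+2\Gamma=4\Lambda a+4R\delta,
\]
and so $2\delta<a$. If $Z\in B(\bt,\delta)$, then $\|\hat\bt-\bt\|\le2\|Z-\bt\|\le2\delta$. Hence $\|\hat\bt\|\le2a$ and
\[
\|\Delta(\hat\bt)\|\ge\|\Delta(\bt)\|-4R\delta>4\Lambda a\ge2\Lambda\|\hat\bt\|,
\]
which means that $T$ occurs. Now $a\le D$, so $r\in[2a,3a]$ with probability $a/(3D)$, and for such $r$ we have $B(\bt,\delta)\subseteq B(0,r)$. Comparing volumes, and then using $\delta\ge\Gamma/(2R)$ and $\delta/a\ge\Lambda/R$, we get
\[
\PP(T\mid X_s)\ge\frac a{3D}\Big(\frac\delta{3a}\Big)^d
=\frac\delta{9D}\Big(\frac\delta{3a}\Big)^{d-1}
\ge\frac\Gamma{18RD}\Big(\frac\Lambda{3R}\Big)^{d-1}=:p\qquad\text{on }A_S .
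\]
By Fubini's theorem, $p\,\PP(A_S)\le\PP(T)\le2^de^{-K}$.

\smallskip\noindent\emph{The constants.}
Let $\sigma=\sqrt{d/N}$. Then $\alpha_1\sigma\le\Gamma$ because $K_1\ge d/2$, and $\alpha_2\sigma\le\Lambda$ by (C2). Also $\rho_2/\alpha_2^2\le1/\Lambda$ by (C1). The definitions of $K_2$ and $K_3$ therefore give
\[
2^de^{-K}=\Big(\frac{\alpha_2\sigma}{9R}\Big)^d\,\frac{\rho_2}{\alpha_2^2}\,\frac{\alpha_1\sigma\beta}{6D}
\le\Big(\frac\Lambda{9R}\Big)^d\frac{\Gamma\beta}{6\Lambda D}
=3^{1-d}\,\frac{\beta p}{3}.
\]
Thus $\PP(A_S)\le\beta/3$.
\end{proof}

\begin{proposition}\label{prop:norm}
Let $Y$ be a random vector in $\R^d$ with $\E e^{\varphi\langle Y,\bm v\rangle}\le e^{\alpha^2\varphi^2/2}$ for all unit vectors $\bm v$ and all $|\varphi|\le1/\rho$. Let $\bar Y$ be the mean of $N$ independent copies of $Y$. If $\kappa>0$ and $\gamma:=\alpha\sqrt{2\kappa/N}\le\alpha^2/\rho$, then
\[
\PP\{\|\bar Y\|>2\gamma\}\le2^de^{-\kappa}.
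\]
\end{proposition}

\begin{proof}
Let $U$ be uniform on $B(0,1)$ and independent of $\bar Y$. For $\bm y\ne0$, the ball of radius $1/2$ centered at $\bm y/(2\|\bm y\|)$ lies in $B(0,1)$. So $U$ falls in it with probability $2^{-d}$, and its conditional mean is then the center. Jensen's inequality gives $\E e^{\langle\bm y,U\rangle}\ge2^{-d}e^{\|\bm y\|/2}$, which also holds for $\bm y=0$.

Take $\bm y=N\varphi\bar Y$ with $\varphi=\gamma/\alpha^2\le1/\rho$. Conditioning on $U$ and using $\|U\|\le1$ in the second step,
\[
\E e^{N\varphi\|\bar Y\|/2}\le2^d\,\E e^{N\varphi\langle\bar Y,U\rangle}\le2^de^{N\alpha^2\varphi^2/2}=2^de^{\kappa}.
\]
Since $N\varphi\gamma=2\kappa$, Markov's inequality gives the claim.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Why Side Conditions Are Needed}\label{app:examples}

This subsection is not used in the proof. If $q=0$, then~\eqref{eq:main} is undefined, and if $q<0$, it fails at $t=0$. For the other conditions, take
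\[
d=N=1,\quad\Theta=[-1,1],\quad\epsilon=\eta=\theta^0=1,\quad H=2,\quad\lambda=\tfrac12,
\]
and let $\beta$ be small. Let $X$ equal $1$ and $-1$ with probability $2\beta$ each, and $0$ otherwise. Then $\E e^{\varphi X}=1+4\beta(\cosh\varphi-1)\le e^{4\beta\varphi^2}$ for $|\varphi|\le1$. Consider the following four instances.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Change to Theorem~\ref{thm:main} & $f(\theta,x)$ & $(\alpha_1,\rho_1)$ & $(\alpha_2,\rho_2)$\\ \hline
Count rejected updates in $k(t)$ & $\theta^2/2$ & $(\beta,\beta^2)$ & $(\beta,\beta^2)$\\ \hline
Drop $\Gamma\le\alpha_1^2/\rho_1$ & $(\theta-x)^2/2$ & $(\sqrt{8\beta},1)$ & $(\beta,\beta^2)$\\ \hline
Drop $\Lambda\le\alpha_2^2/\rho_2$ & $(1-x)\theta^2/2$ & $(\beta,\beta^2)$ & $(\sqrt{8\beta},1)$\\ \hline
Drop (C2) & $(1-x)\theta^2/2$ & $(\beta,\beta^2)$ & $(\sqrt{8\beta},\bar\rho)$\\ \hline
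\end{tabular}
\end{center}

\noindent In the last row, $\bar\rho>1$ is chosen so that $K_2+K_3=0$. In every row $\theta^*=0$, $\mu=L=1$, and $q=1/2-12\Lambda$. Moreover $K_1$ and $K_2+K_3$ are $O(\log(1/\beta))$, so $\Gamma,\Lambda\to0$ as $\beta\to0$. For small $\beta$, all the retained hypotheses hold and $4\eta\Gamma(\lambda+1)/q<1$.

Let every client send $0$, so that $\theta^t=1$ for all $t$. In the first row every update is rejected, and the bound with exponent $t$ fails for large $t$. In the other rows the trusted example equals $1$ with probability $2\beta$. In that case $g_s(1)=0$, every update is accepted, and~\eqref{eq:main} fails for large $t$. In each row the failure probability exceeds $\beta$.

\end{document}
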